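\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ox}{\bar x}
\newcommand{\Om}{\Omega}
\newcommand{\hN}{\widehat N}
\newcommand{\hd}{\widehat\partial}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Limiting Subgradients of Minimal Time Functions without Continuity}
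\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract.} Nam and Cuong expressed the one-sided limiting subdifferential of a continuous minimal time function with constant convex dynamics through the normal cone to an enlargement of the target. We prove their formula, and its singular counterpart, for lower semicontinuous minimal time functions of nonconvex Lipschitz differential inclusions in Banach spaces. In separable spaces the same formulas give the full limiting and singular subdifferentials at every point outside countably many level sets. The velocity set at the reference point is required to be limited. We show that this requirement is necessary for constant dynamics, and we give an exact representation that holds without it.\\[1ex]
{\bf Key words.} minimal time function, differential inclusion, limiting subdifferential, singular subdifferential, limited set.\\
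{\bf AMS subject classifications.} 49J52, 49J53, 34A60}

\section{Introduction}

Value functions of optimal control problems are rarely differentiable, and without controllability they need not be continuous. Variational analysis studies such functions through their limiting and singular subdifferentials, which have a rich calculus and detect Lipschitz behavior; see \cite{M,RW}. To apply these tools one needs formulas that express them in terms of the geometry of the problem.

The model case is the distance function. Its Fr\'echet subgradients at a point outside the set are the unit Fr\'echet normals to the enlargement passing through that point \cite{BT}. The analogous statement for limiting subgradients fails even on the real line, and Mordukhovich and Nam \cite{MN05} introduced a smaller, one-sided subdifferential $\partial_{\geq}$ that is better adapted to enlargements. Replacing the unit ball by a nonempty closed bounded convex set $F$ leads to the minimal time function
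\begin{equation}\label{mt}
T(x):=\inf\big\{t\geq0\;\big|\;(x+tF)\cap\Om\neq\emptyset\big\}
\end{equation}
of a closed target $\Om$, with enlargements $\Om_r:=\{x\;|\;T(x)\leq r\}$. Its proximal and Fr\'echet subgradients were computed in \cite{CW,HN,JH,SH}, and its limiting subgradients were studied in \cite{IT,MN11,NZ}. The result closest to ours is due to Nam and Cuong \cite[Theorem~5.4]{NC}. Improving \cite[Theorem~6.5]{MN11}, they obtained
\begin{equation}\label{nc}
\partial_{\geq}T(\ox)=N(\ox;\Om_r)\cap\big\{x^*\;\big|\;\sigma_F(-x^*)=1\big\},\qquad r=T(\ox)\in(0,\infty),
\end{equation}
when $T$ is continuous around $\ox$ and the support function $\sigma_F$ satisfies a sequential weak$^*$ continuity condition. For convex-valued differential inclusions in $\R^n$, formulas of this type for proximal and singular proximal subgradients are due to Wolenski and Zhuang \cite{WZ} and to Nguyen \cite{Ng}. Passing to the limit in them involves all the nearby enlargements at once, so it does not yield \eqref{nc}.

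Our main result, Theorem~\ref{main}, strengthens \eqref{nc} in four ways. Continuity of $T$ is replaced by local closedness of $\Om_r$, which is automatic in \eqref{mt} if $F$ is compact. The dynamics may be nonconvex and may depend on the state. An equality for singular subgradients is obtained as well. Finally, in separable spaces $\partial_{\geq}$ can be replaced by the \emph{full} limiting subdifferential on the whole level set $\{T=r\}$, for all but countably many $r$.

We also determine the range of validity of \eqref{nc}. The weak$^*$ continuity condition, unless it is vacuous, means that $F$ is a limited set. For every other $F$, both inclusions in \eqref{nc} fail for a suitable target (Theorem~\ref{nec}), and the correct formula is given by Theorem~\ref{exact}. Along the way we find the best constant in the $\ve$-subgradient estimate of \cite[Theorem~5.2]{NC}.

In what follows $X$ is a real Banach space with dual $X^*$, and $\B$, $\B^*$ are their closed unit balls. We write $\B(x;\rho):=x+\rho\B$. Products carry the sum norm. For a nonempty bounded set $A\subset X$ we put $\|A\|:=\sup_{q\in A}\|q\|$ and $\sigma_A(x^*):=\sup_{q\in A}\la x^*,q\ra$.

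\section{Preliminaries}

This section fixes the constructions of generalized differentiation that we need, following \cite{M}, and describes the control problem.

For $\ve\geq0$, a set $C\subset X$ containing $x$, and a function $f\colon X\to(-\infty,\infty]$ finite at $x$, put
\begin{align*}
\hN_\ve(x;C)&:=\big\{x^*\;\big|\;\la x^*,u-x\ra\leq\ve\|u-x\|+o(\|u-x\|)\ \text{for }u\in C\big\},\\
\hd_\ve f(x)&:=\big\{x^*\;\big|\;\la x^*,u-x\ra\leq f(u)-f(x)+\ve\|u-x\|+o(\|u-x\|)\big\}.
\end{align*}
These sets are empty if $x\notin C$ or $f(x)=\infty$, respectively, and the index $\ve=0$ is omitted. Directly from the definitions,
\begin{equation}\label{subepi}
x^*\in\hd_\ve f(x)\ \Longrightarrow\ (x^*,-1)\in\hN_\ve((x,f(x));\epi f).
\end{equation}
The \emph{limiting normal cone} $N(\ox;C)$ consists of the weak$^*$ limits of sequences $x_k^*\in\hN_{\ve_k}(x_k;C)$ with $x_k\to\ox$ and $\ve_k\to0$. The \emph{limiting subdifferential} $\partial f(\ox)$ consists of the weak$^*$ limits of sequences $x_k^*\in\hd_{\ve_k}f(x_k)$ with $x_k\to\ox$, $f(x_k)\to f(\ox)$, and $\ve_k\to0$. All such sequences are bounded because $X$ is complete. The \emph{singular subdifferential} is
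\[
\partial^\infty f(\ox):=\big\{x^*\;\big|\;(x^*,0)\in N((\ox,f(\ox));\epi f)\big\}.
\]
For lower semicontinuous functions on Asplund spaces, this agrees with the definition by rescaled subgradients used in \cite{NC}; see \cite[Theorem~2.38]{M}.

A bounded set $A\subset X$ is \emph{limited} if every weak$^*$ null sequence in $X^*$ tends to zero uniformly on $A$. Relatively compact sets are limited, and the converse holds in separable spaces and in reflexive spaces. The unit ball of $c_0$ is limited in $\ell_\infty$ by Phillips' lemma. By the Josefson--Nissenzweig theorem, $\B$ is limited in $X$ only if $\dim X<\infty$. See \cite{BD,D} for these facts.

\begin{Proposition}\label{lim}
Let $A\subset X$ be nonempty and bounded. If $A$ is limited, then $\sigma_A$ is sequentially weak$^*$ continuous at every point. Otherwise it is sequentially weak$^*$ continuous at no point.
\end{Proposition}
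{\bf Proof.} The first assertion follows from $|\sigma_A(x^*+u^*)-\sigma_A(x^*)|\leq\sup_{q\in A}|\la u^*,q\ra|$. If $A$ is not limited, there are $\delta>0$ and a weak$^*$ null sequence with $\sigma_A(u_k^*)\geq\delta$. Then, for a large fixed $t$ and all $k$, we have $\sigma_A(x^*+tu_k^*)\geq t\delta-\|x^*\|\|A\|>\sigma_A(x^*)+1$. \h

Our \emph{standing assumptions} are that $\Om\subset X$ is nonempty and closed, and that $F\colon X\rightrightarrows X$ has nonempty closed bounded values and is locally Lipschitz for the Hausdorff distance. A \emph{trajectory} on $[0,\tau]$ is a curve $z(t)=z(0)+\int_0^tv$, where $v=:\dot z$ is Bochner integrable and $v(t)\in F(z(t))$ almost everywhere. Define
\[
T(x):=\inf\big\{\tau\geq0\;\big|\;z(0)=x\text{ and }z(\tau)\in\Om\text{ for some trajectory }z\text{ on }[0,\tau]\big\}
\]
and $\Om_s:=\{x\;|\;T(x)\leq s\}$. We speak of \emph{constant dynamics} when $F$ is a fixed convex set. Then $\int_0^\tau v\in\tau F$, so $T$ is the function \eqref{mt}. In general, $T>0$ outside $\Om$ because $F$ is locally bounded, and $T(z(0))\leq\tau+T(z(\tau))$ along every trajectory. Put
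\begin{gather*}
H(x,x^*):=\max\{0,\sigma_{F(x)}(-x^*)\},\\
S^*(x):=\{x^*\;|\;H(x,x^*)=1\},\qquad F_+^*(x):=\{x^*\;|\;H(x,x^*)=0\}.
\end{gather*}
For constant dynamics we drop the argument $x$ and recover the sets $S^*$ and $F^*_+$ of \cite{MN11,NC}.

\section{One-Sided Limiting Subgradients}

Here we compare the limiting constructions with their one-sided versions for an arbitrary function. The first notion below comes from \cite{MN05}; the other two are its epigraphical analogues.

\begin{Definition}
Let $r:=f(\ox)$ be finite. The set $\partial_{\geq}f(\ox)$ is defined like $\partial f(\ox)$, using only points $x_k$ with $f(x_k)\geq r$. The cone $N_{\geq}((\ox,r);\epi f)$ is defined like $N((\ox,r);\epi f)$, using only points $(x_k,\alpha_k)\in\epi f$ with $\alpha_k\geq r$. Finally,
\[
\partial^\infty_{\geq}f(\ox):=\big\{x^*\;\big|\;(x^*,0)\in N_{\geq}((\ox,r);\epi f)\big\}.
\]
\end{Definition}

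The next proof adapts the classical argument of Young \cite{Y}, by which the left and right cluster sets of a real function agree outside a countable set.

\begin{Theorem}\label{young}
Let $X$ be separable and let $f\colon X\to(-\infty,\infty]$. There is a countable set $D\subset\R$ such that
\[
\partial f(\ox)=\partial_{\geq}f(\ox)\quad\text{and}\quad\partial^\infty f(\ox)=\partial_{\geq}^\infty f(\ox)\quad\text{whenever }f(\ox)\in\R\setminus D.
\]
\end{Theorem}
{\bf Proof.} Let $Z$ be a separable metrizable space and let $G\subset Z\times\R$. We claim that, for all $r$ outside a countable set, every point $(\zeta,r)\in\cl G$ is a limit of points $(\zeta_k,\alpha_k)\in G$ with $\alpha_k>r$.

For $U$ in a countable base of $Z$, let $A_U$ be the projection of $G\cap(U\times\R)$ to $\R$. Let $D_U$ be the set of $r\in\cl A_U$ for which some interval $(r,r+\delta)$, $\delta>0$, misses $A_U$. Intervals belonging to different points of $D_U$ are disjoint, so $D_U$ is countable. Suppose that $(\zeta,r)\in\cl G$ and $r\notin\bigcup_UD_U$. For every basic neighborhood $U$ of $\zeta$ we have $r\in\cl A_U$, and hence $A_U$ meets $(r,r+1/k)$ for all $k$. This proves the claim.

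For $j\in\N$, give $j\B^*$ the weak$^*$ topology, which is compact and metrizable. Apply the claim to $Z=X\times j\B^*\times\R\times[0,\infty)$ and to each of the sets
\[
\big\{((x,x^*,1,\ve),f(x))\;\big|\;x^*\in\hd_\ve f(x)\big\},\qquad
\big\{((x,x^*,\lambda,\ve),\alpha)\;\big|\;(x^*,-\lambda)\in\hN_\ve((x,\alpha);\epi f)\big\},
\]
where $x^*\in j\B^*$. Let $D$ be the union of all the resulting countable sets. Every weak$^*$ convergent sequence lies in some $j\B^*$, which gives the inclusions ``$\subset$''. The opposite inclusions are trivial. \h

\section{$\ve$-Fr\'echet Subgradients of Minimal Time Functions}

In this section we relate $\ve$-normals to the enlargements with $\ve$-normals to $\epi T$ and $\ve$-subgradients of $T$, first at the same level and then at different levels.

Given $\ox\in X$, fix $\rho,L,M>0$ such that $F$ is $L$-Lipschitz and $\|F(\cdot)\|\leq M$ on $\B(\ox;4\rho)$, and put
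\[
\tau_0:=\min\{\rho/M,\,1/(4L)\}.
\]
The first lemma is a short-time form of Filippov's theorem \cite{F}. We prove it because $X$ need not be separable.

\begin{Lemma}\label{fil}
Let $y\in\B(\ox;3\rho)$, $0\leq\tau\leq\tau_0$, and $c\geq0$. Let $v\colon[0,\tau]\to M\B$ be strongly measurable with $\dist\big(v(t);F(y-\int_t^\tau v)\big)\leq c$ almost everywhere. Then there is $u\in X$ such that
\[
T(u)\leq T(y)+\tau\quad\text{and}\quad\Big\|u-y+\int_0^\tau v\Big\|\leq3c\tau.
\]
\end{Lemma}
{\bf Proof.} We may assume that $c,\tau>0$. Put $c_n:=2^{-n}c$. Starting with $v_0:=v$, we construct strongly measurable $v_n\colon[0,\tau]\to M\B$ such that
\begin{equation}\label{defect}
\dist(v_n(t);F(z_n(t)))\leq c_n\ \text{ a.e.},\quad\text{where }z_n(t):=y-\int_t^\tau v_n\in\B(\ox;4\rho).
\end{equation}
Suppose that $v_n$ is given. It is essentially separably valued. Hence, up to a null set, $[0,\tau]$ splits into countably many nonempty measurable sets $I_i$ on which the inequality in \eqref{defect} holds, $v_n$ oscillates by at most $c_n/10$, and $z_n$ oscillates by at most $c_n/(5L)$. Choose $t_i\in I_i$ and $q_i\in F(z_n(t_i))$ with $\|q_i-v_n(t_i)\|\leq11c_n/10$, and let $v_{n+1}:=q_i$ on $I_i$. Then $\|v_{n+1}-v_n\|_\infty\leq6c_n/5$, and for $t\in I_i$,
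\[
\dist(v_{n+1}(t);F(z_{n+1}(t)))\leq L\|z_n(t_i)-z_{n+1}(t)\|\leq\frac{c_n}5+L\tau\frac{6c_n}5\leq c_{n+1}.
\]
The functions $v_n$ converge in $L^\infty$ to some $v_\infty$ with $\|v_\infty-v\|_\infty\leq3c$. Since $F$ has closed values, $z(t):=y-\int_t^\tau v_\infty$ is a trajectory. Take $u:=z(0)$. \h

\begin{Lemma}\label{move}
Let $u\in\B(\ox;\rho)$, $0<t\leq\tau_0$, and $e:=Lt(\|u-\ox\|+Mt)$.\\[1ex]
{\rm\bf(i)} For every $q\in F(\ox)\cup\{0\}$ there is $y$ with $T(y)\leq T(u)+t$ and $\|y-u+tq\|\leq3e$.\\
{\rm\bf(ii)} If $s>0$ and $T(u)<s+t$, then some trajectory of duration at most $t$, contained in $\B(u;Mt)$, joins $u$ to a point $y\in\Om_s$. Moreover,
\[
\|y-u\|\leq t\|F(\ox)\|+e\quad\text{and}\quad\la x^*,u-y\ra\leq tH(\ox,x^*)+e\|x^*\|\ \text{ for all }x^*\in X^*.
\]
\end{Lemma}
{\bf Proof.} In (i), take $y:=u$ if $q=0$. Otherwise apply Lemma~\ref{fil} with the endpoint $u$, $v\equiv q$, and $c=e/t$.

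In (ii), take a trajectory from $u$ that reaches $\Om$ at a time $\theta<s+t$, and stop it at time $\max\{\theta-s,0\}$. Its endpoint $y$ lies in $\Om_s$. The speed is at most $M$ until the first exit from $\B(\ox;4\rho)$, and $Mt\leq\rho$, so the stopped trajectory stays in $\B(u;Mt)$. Its velocity is therefore almost everywhere within distance $e/t$ of $F(\ox)$. Integration gives both estimates. \h

For proximal normals and convex-valued dynamics in $\R^n$, the counterpart of the next proposition is \cite[Theorem~3.5]{Ng}. As in \cite{MN11,NC,WZ}, the proof moves nearby points along the dynamics to the reference level.

\begin{Proposition}\label{same}
Let $s>0$, $\ox\in\Om_s$, $\ve\geq0$, and $x^*\in X^*$. Put $m:=\|F(\ox)\|$ and $h:=H(\ox,x^*)$.\\[1ex]
{\rm\bf(i)} If $(x^*,-\lambda)\in\hN_\ve((\ox,s);\epi T)$, then $x^*\in\hN_\ve(\ox;\Om_s)$ and $|\lambda-h|\leq(1+m)\ve$.\\
{\rm\bf(ii)} If $x^*\in\hN_\ve(\ox;\Om_s)$, then for $(u,\beta)\in\epi T$ with $\Delta:=\|u-\ox\|+|\beta-s|\to0$ we have
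\begin{equation}\label{lift}
\la x^*,u-\ox\ra-h(\beta-s)\leq\ve\big(\|u-\ox\|+m|\beta-s|\big)+o(\Delta).
\end{equation}
In particular, $(x^*,-h)\in\hN_{(1+m)\ve}((\ox,s);\epi T)$.
\end{Proposition}
{\bf Proof.} (i) The first assertion holds because $\Om_s\times\{s\}\subset\epi T$. For $q\in F(\ox)\cup\{0\}$ and small $t>0$, Lemma~\ref{move}(i) gives $(y_t,s+t)\in\epi T$ with $y_t=\ox-tq+O(t^2)$. Testing the $\ve$-normal at these points yields $-\la x^*,q\ra-\lambda\leq(1+m)\ve$. Thus $h-\lambda\leq(1+m)\ve$.

Next apply Lemma~\ref{move}(ii) with $u=\ox$, the level $s-t$, and the time $t+t^2$. It gives $(y_t,s-t)\in\epi T$ with $\|y_t-\ox\|\leq mt+O(t^2)$ and $\la x^*,y_t-\ox\ra\geq-ht-O(t^2)$. Testing at these points yields $\lambda-h\leq(1+m)\ve$.

(ii) For small $\Delta>0$ there is $y\in\Om_s$ such that
\begin{equation}\label{lift2}
\|y-u\|\leq m|\beta-s|+O(\Delta^2),\qquad\la x^*,u-y\ra\leq h(\beta-s)+O(\Delta^2).
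\end{equation}
Indeed, if $\beta\geq s$, use Lemma~\ref{move}(ii) with $t=\beta-s+\Delta^2$. If $\beta<s$, use Lemma~\ref{move}(i) with $t=s-\beta$ and with $q\in F(\ox)\cup\{0\}$ satisfying $-\la x^*,q\ra\geq h-\Delta$. Since $\|y-\ox\|=O(\Delta)$, we have
\[
\la x^*,y-\ox\ra\leq\ve\|y-\ox\|+o(\Delta)\leq\ve\big(\|u-\ox\|+m|\beta-s|\big)+o(\Delta).
\]
Adding the second inequality in \eqref{lift2} gives \eqref{lift}. \h

We now pass from normals to subgradients, with the best possible constant.

\begin{Theorem}\label{eps}
Let $s>0$ and $x^*\in\hN_\ve(\ox;\Om_s)$. Put $m:=\|F(\ox)\|$, $h:=H(\ox,x^*)$, and $\nu:=\|x^*\|$. If $h>\ve m$, then $T(\ox)=s$ and $x^*\in\hd_{\ve'}T(\ox)$, where
\begin{equation}\label{best}
\ve':=\max\Big\{\frac{\nu+\ve}{h-\ve m}-\nu,\ \ \nu-\frac{\nu-\ve}{h+\ve m}\Big\}.
\end{equation}
For each choice of the parameters with $\ve m<h\leq\nu m$, the number $\ve'$ cannot be decreased, even for constant dynamics in dimension two.
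\end{Theorem}
{\bf Proof.} If $T(\ox)<s$, then \eqref{lift} with $u=\ox$ and $\beta\uparrow s$ gives $h\leq\ve m$. Hence $T(\ox)=s$. Note that $\nu>\ve$, because $h\leq\nu m$. The function
\[
\psi(a):=a-\min\Big\{\frac{a-\ve}{h-\ve m},\frac{a-\ve}{h+\ve m}\Big\}
\]
is convex, so its maximum on $[-\nu,\nu]$ is $\max\{\psi(-\nu),\psi(\nu)\}=\ve'$. In particular, $\ve'\geq\psi(\ve)=\ve$.

Suppose that $x^*\notin\hd_{\ve'}T(\ox)$. Then there are $\gamma>\ve'$ and $u_k\to\ox$, $u_k\neq\ox$, with
\[
T(u_k)\leq\beta_k:=s+\la x^*,u_k-\ox\ra-\gamma\|u_k-\ox\|.
\]
We may assume that $\la x^*,u_k-\ox\ra/\|u_k-\ox\|\to a\in[-\nu,\nu]$. Insert $(u_k,\beta_k)$ in \eqref{lift}, divide by $\|u_k-\ox\|$, and pass to the limit. This gives
\[
a-\ve\leq h(a-\gamma)+\ve m|a-\gamma|=\max\{(h-\ve m)(a-\gamma),\,(h+\ve m)(a-\gamma)\}.
\]
Thus $\gamma\leq\psi(a)\leq\ve'$, a contradiction.

For optimality, take $X=\R^2$ with the sum norm, $F=\{(0,-m)\}$, and $x^*=(\nu,h/m)$. Let $\Om:=\{g\leq0\}$, where
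\[
g(a,b):=1+\frac bm+\min\Big\{\frac{\nu a-\ve|a|}{h-\ve m},\frac{\nu a-\ve|a|}{h+\ve m}\Big\}.
\]
Then $T=\max\{g,0\}$ and $\Om_1=\{x\;|\;\la x^*,x\ra\leq\ve\|x\|\}$, so $x^*\in\hN_\ve(0;\Om_1)$. Testing at the points $(\pm t,0)$ shows that $x^*\in\hd_\gamma T(0)$ forces $\gamma\geq\psi(\pm\nu)$. \h

\begin{Remark}{\rm
The setting of \cite[Theorem~5.2]{NC} is that of constant dynamics with $|h-1|\leq\ve m<1/2$. In that case \eqref{best} gives $\ve'\leq\ve(1+2m\nu)/(1-2\ve m)$, and the right-hand side is the infimum of the bounds produced by the proof there. The condition $h>\ve m$ cannot be relaxed. Indeed, keep $X$ and $F$ from the example above and take $g(a,b):=1+b/m-\sqrt{|a|}$. If $0<h\leq\ve m$, then $(0,h/m)\in\hN_\ve(0;\Om_1)$, while $\hd_\gamma T(0)=\emptyset$ for all $\gamma\geq 0$.}
\end{Remark}

The next proposition carries a normal to the epigraph down to a prescribed lower level without changing the functional $x^*$. Optimal trajectories need not exist, so we use Ekeland's principle, as was done for constant dynamics in \cite[Theorem~4.3]{MN11}. We need it in the following form \cite[Theorem~2.26]{M}: if $\varphi$ is continuous on a complete metric space $(E,d)$, $\varphi(y_0)\leq\inf\varphi+c$, and $c,\eta>0$, then some $y$ with $d(y,y_0)\leq c/\eta$ minimizes $\varphi+\eta d(\cdot,y)$.

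\begin{Proposition}\label{down}
Let $x\in\B(\ox;\rho)$, $0<s\leq\alpha<s+\tau_0$, and $(x^*,-\lambda)\in\hN_\ve((x,\alpha);\epi T)$. Given $\eta>0$, put $\gamma:=2(\ve+\eta)+3L\|x^*\|(\alpha-s+\eta)$. Then there is $y\in\cl\Om_s$ such that
\[
\|y-x\|\leq M(\alpha-s)+\eta\quad\text{and}\quad x^*\in\hN_{\gamma+\eta}(y;\cl\Om_s).
\]
\end{Proposition}
{\bf Proof.} Choose $\delta\in(0,\rho]$ such that
\begin{equation}\label{test}
\la x^*,u-x\ra-\lambda(\beta-\alpha)\leq(\ve+\eta)(\|u-x\|+|\beta-\alpha|)
\end{equation}
for all $(u,\beta)\in\epi T$ with $\|u-x\|\leq2\delta$ and $|\beta-\alpha|\leq\delta$. Put $C:=|\lambda|+\ve+\eta$. Take $0<\mu<\min\{\delta,\eta\}$ so small that
\[
t:=\alpha-s+\mu\leq\tau_0,\qquad C\mu/\eta<\delta/2,\qquad M\mu+C\mu/\eta\leq\eta.
\]
By Lemma~\ref{move}(ii), a trajectory $z$ on some $[0,\tau]$, $\tau\leq t$, joins $x$ to a point $y_0\in\Om_s$ inside $\B(x;Mt)\subset\B(\ox;2\rho)$.

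Fix $w\in\Om_s\cap\B(y_0;\delta)$. The translated curve $z+w-y_0$ ends at $w$, so Lemma~\ref{fil} applies with $v=\dot z$ and $c=L\|w-y_0\|$. It provides $u$ with
\[
T(u)\leq s+\tau\leq\alpha+\mu,\qquad\|(u-x)-(w-y_0)\|\leq3Lt\|w-y_0\|.
\]
Since $3Lt<1$, we have $\|u-x\|\leq2\|w-y_0\|$. Using \eqref{test} at $(u,\alpha+\mu)$, we obtain
\[
\la x^*,w-y_0\ra\leq\la x^*,u-x\ra+3Lt\|x^*\|\|w-y_0\|\leq\gamma\|w-y_0\|+C\mu.
\]
By continuity, the function $\varphi(w):=\gamma\|w-y_0\|-\la x^*,w-y_0\ra$ is at least $-C\mu$ on the complete set $E:=(\cl\Om_s)\cap\B(y_0;\delta/2)$, and $\varphi(y_0)=0$. Ekeland's principle gives $y\in E$ with $\|y-y_0\|\leq C\mu/\eta<\delta/2$ that minimizes $\varphi+\eta\|\cdot-y\|$ on $E$. Hence $\la x^*,w-y\ra\leq(\gamma+\eta)\|w-y\|$ for all $w\in\cl\Om_s$ near $y$. Finally, $\|y-x\|\leq Mt+C\mu/\eta\leq M(\alpha-s)+\eta$. \h

\section{Limiting and Singular Subgradients of Minimal Time Functions}

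We now pass to the limit in the preceding estimates. We begin with a representation that needs no compactness property of the dynamics.

Let $\ox\notin\Om$ with $r:=T(\ox)<\infty$, and let ${\bf s}=(s_k)$ be a sequence of positive numbers tending to $r$. Denote by $K(\ox;{\bf s})$ the cone of all pairs $(x^*,-\lambda)$ for which there are sequences satisfying
\begin{equation}\label{K}
x_k\to\ox,\quad\ve_k\to0,\quad x_k^*\in\hN_{\ve_k}(x_k;\Om_{s_k}),\quad x_k^*\xrightarrow{w^*}x^*,\quad H(\ox,x_k^*)\to\lambda.
\end{equation}
If $s_k=r$ for all $k$, we write $K(\ox)$. This cone depends only on the two sets $\Om_r$ and $F(\ox)$.

\begin{Theorem}\label{exact}
Let $\ox\notin\Om$ with $r:=T(\ox)<\infty$.\\[1ex]
{\rm\bf(i)} If $\Om_r$ is closed around $\ox$, then
\[
N_{\geq}((\ox,r);\epi T)=K(\ox),\qquad\partial_{\geq}T(\ox)=\{x^*\;|\;(x^*,-1)\in K(\ox)\}.
\]
{\rm\bf(ii)} Let $0<s_k<r$ and $s_k\to r$. If all the sets $\Om_{s_k}\cap V$ are closed for some neighborhood $V$ of $\ox$, then
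\[
N((\ox,r);\epi T)=K(\ox;{\bf s}),\qquad\partial T(\ox)=\{x^*\;|\;(x^*,-1)\in K(\ox;{\bf s})\}.
\]
\end{Theorem}
{\bf Proof.} We prove both parts together, with $s_k:=r$ in (i). If $x_k\to\ox$ and $(x_k^*)$ is bounded, then for large $k$,
\begin{equation}\label{freeze}
|H(x_k,x_k^*)-H(\ox,x_k^*)|\leq L\|x_k^*\|\|x_k-\ox\|\to0.
\end{equation}

Suppose first that \eqref{K} holds. Then $h_k:=H(x_k,x_k^*)\to\lambda$, and Proposition~\ref{same}(ii), applied at $x_k$, gives
\[
(x_k^*,-h_k)\in\hN_{(1+M)\ve_k}((x_k,s_k);\epi T)\quad\text{for large }k.
\]
This proves ``$\supset$'' for the normal cones. If $\lambda=1$, then Theorem~\ref{eps} applies for large $k$. It gives $T(x_k)=s_k$ and $x_k^*\in\hd_{\ve_k'}T(x_k)$. Since $(x^*_k)$ is bounded, \eqref{best} shows that $\ve'_k\to0$. This proves ``$\supset$'' for the subdifferentials.

By \eqref{subepi}, it remains to prove ``$\subset$'' for the normal cones. Consider sequences
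\[
(x_k^*,-\lambda_k)\in\hN_{\ve_k}((x_k,\alpha_k);\epi T),\quad(x_k,\alpha_k)\to(\ox,r),\quad\ve_k\to0,\quad x_k^*\xrightarrow{w^*}x^*,\quad\lambda_k\to\lambda.
\]
In (i) we have $\alpha_k\geq s_k$ by definition. In (ii) each $s_k$ is less than $r$, so we obtain $\alpha_k\geq s_k$ by passing to subsequences of these sequences while leaving ${\bf s}$ unchanged. Proposition~\ref{same}(i) and \eqref{freeze} show that $H(\ox,x_k^*)\to\lambda$. Since $\alpha_k-s_k\to0$, Proposition~\ref{down} with $\eta=1/k$ provides $y_k\to\ox$ and $\gamma_k\to0$ such that $x_k^*\in\hN_{\gamma_k}(y_k;\cl\Om_{s_k})$ for large $k$. By the closedness assumption, eventually $y_k\in\Om_{s_k}$, and so $x_k^*\in\hN_{\gamma_k}(y_k;\Om_{s_k})$. Therefore $(x^*,-\lambda)\in K(\ox;{\bf s})$. \h

The following theorem is the main result of the paper.

\begin{Theorem}\label{main}
Let $\Om$ and $F$ satisfy the standing assumptions. Consider points $\ox\notin\Om$ such that $r:=T(\ox)<\infty$, the set $\Om_r$ is closed around $\ox$, and $F(\ox)$ is limited.\\[1ex]
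{\rm\bf(i)} At every such point,
\begin{equation}\label{one}
\partial_{\geq}T(\ox)=N(\ox;\Om_r)\cap S^*(\ox),\qquad\partial^\infty_{\geq}T(\ox)=N(\ox;\Om_r)\cap F_+^*(\ox).
\end{equation}
{\rm\bf(ii)} If $X$ is separable, there is a countable set $D\subset\R$, depending only on $T$, such that at every such point with $r\notin D$,
\begin{equation}\label{full}
\partial T(\ox)=N(\ox;\Om_r)\cap S^*(\ox),\qquad\partial^\infty T(\ox)=N(\ox;\Om_r)\cap F_+^*(\ox).
\end{equation}
\end{Theorem}
{\bf Proof.} By Proposition~\ref{lim}, the function $H(\ox,\cdot)$ is sequentially weak$^*$ continuous. Hence
\[
K(\ox)=\big\{(x^*,-H(\ox,x^*))\;\big|\;x^*\in N(\ox;\Om_r)\big\}.
\]
Now (i) follows from Theorem~\ref{exact}(i), and (ii) follows from (i) and Theorem~\ref{young}. \h

In the two most common settings nothing has to be checked at $\ox$.

\begin{Corollary}\label{std}
Suppose that either the dynamics is constant and compact, or $X=\R^n$ and $F$ has convex values with $\|F(x)\|\leq c(1+\|x\|)$ for some $c$. Then \eqref{one} holds at every $\ox\notin\Om$ with $T(\ox)<\infty$. If $X$ is separable, then \eqref{full} holds on the whole level set $\{T=r\}$ for all but countably many $r>0$.
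\end{Corollary}
{\bf Proof.} The values of $F$ are compact and hence limited. In the first case the infimum in \eqref{mt} is attained when finite. Thus $\Om_s=\Om-sF_0$ with the compact convex set $F_0:=[0,1]F$, and $\Om_s$ is closed. In the second case $T$ is known to be lower semicontinuous; see \cite{WZ} and \cite[Section~2.2]{Ng}. \h

The singular formula shows that Lipschitz continuity can be read from a single enlargement. Related criteria for special classes of control systems appear in \cite{ABC,CNN}.

\begin{Corollary}
Let $X=\R^n$ and let $T$ be lower semicontinuous. For all but countably many $r>0$, the following holds at every $\ox$ with $T(\ox)=r$: the function $T$ is Lipschitz around $\ox$ if and only if
\[
\min_{q\in F(\ox)}\la x^*,q\ra<0\quad\text{for all }x^*\in N(\ox;\Om_r)\setminus\{0\}.
\]
\end{Corollary}
{\bf Proof.} A lower semicontinuous function on $\R^n$ is Lipschitz around a point of its domain exactly when its singular subdifferential there is $\{0\}$; see \cite[Theorems~8.9 and 9.13]{RW}. Apply \eqref{full}. \h

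For constant dynamics in $\R^n$, Theorem~\ref{exact} also gives a pointwise formula at the exceptional levels. It uses the projection $\Pi(\ox):=(\ox+T(\ox)F)\cap\Om$; compare the results via projections in \cite{IT,MN11}.

\begin{Corollary}
Let $X=\R^n$, let the dynamics be constant, and let $0<r:=T(\ox)<\infty$. Then $\partial T(\ox)=P\cap S^*$ and $\partial^\infty T(\ox)=P\cap F_+^*$, where
\[
P:=\bigcup_{w\in\Pi(\ox)}\ \bigcap_{0<s<r}N\Big(w+\frac sr(\ox-w);\Om_s\Big).
\]
\end{Corollary}
{\bf Proof.} By Theorem~\ref{exact}(ii), it suffices to show that
\[
N((\ox,r);\epi T)=\{(x^*,-H(x^*))\;|\;x^*\in P\}.
\]
Let $x^*\in P$ with a corresponding point $w$, and let $0<s_k<r$, $s_k\to r$. Choose $x_k$ within $1/k$ of $w+(s_k/r)(\ox-w)$ and $x_k^*\in\hN_{1/k}(x_k;\Om_{s_k})$ within $1/k$ of $x^*$. This shows that $(x^*,-H(x^*))\in K(\ox;{\bf s})$ and proves ``$\supset$''.

Conversely, let $(x^*,-\lambda)$ be a limit of $\ve_k$-normals $(x_k^*,-\lambda_k)$ to $\epi T$ at $(x_k,\alpha_k)\to(\ox,r)$, where $\ve_k\to0$. Proposition~\ref{same}(i) gives $\lambda=H(x^*)$ and $x_k^*\in\hN_{\ve_k}(x_k;\Om_{\alpha_k})$. With $F_0$ as in the proof of Corollary~\ref{std}, write $x_k=w_k-\alpha_kp_k$, where $w_k\in\Om$ and $p_k\in F_0$. We may assume that $p_k\to p\in F_0$. Then $w_k\to w:=\ox+rp\in\Om$. The equality $T(\ox)=r$ forces $p\in F$, so $w\in\Pi(\ox)$.

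Fix $s\in(0,r)$. For large $k$, translation by $-(\alpha_k-s)p_k$ maps $\Om_s$ into $\Om_{\alpha_k}$ and sends $w_k-sp_k\in\Om_s$ to $x_k$. Hence $x_k^*\in\hN_{\ve_k}(w_k-sp_k;\Om_s)$, and in the limit $x^*\in N(w-sp;\Om_s)$. Thus $x^*\in P$. \h

\section{Necessity of the Assumptions}

In this section we show that limitedness, separability, Lipschitz dependence on the state, and local closedness are all needed in Theorem~\ref{main}, and that the exceptional set cannot be made smaller.

Together with Theorem~\ref{main}, the first result characterizes the constant dynamics for which \eqref{nc} holds whenever $T$ is continuous: they are exactly the limited ones. In separable spaces and in reflexive spaces, they are exactly the compact ones.

\begin{Theorem}\label{nec}
Let $F\subset X$ be a closed bounded convex set that is not limited. There are a closed target $\Om$, a vector $v$, and $a^*\in X^*$ such that $T$ is Lipschitz on $X$ and, for every $r>0$,
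\[
T(rv)=r,\qquad\partial T(rv)=\partial_{\geq}T(rv)=\{a^*\},\qquad a^*\notin S^*,\qquad2a^*\in N(rv;\Om_r)\cap S^*.
\]
Thus both inclusions in \eqref{nc} fail at every level, for $\partial_{\geq}$ as well as for $\partial$.
\end{Theorem}
{\bf Proof.} Since $F\neq\{0\}$, we can choose $a^*$ with $\sigma_F(-a^*)=1/2$ and $v$ with $\la a^*,v\ra=1$. There are $\delta>0$ and a weak$^*$ null sequence with $\sigma_F(-u_k^*)\geq2\delta$. Replacing $u_k^*$ by $u_k^*-\la u_k^*,v\ra a^*$ and dropping finitely many terms, we get $\la u_k^*,v\ra=0$ and $\sigma_F(-u_k^*)\geq\delta$. The continuous function $t\mapsto\sigma_F(-a^*-tu_k^*)$ equals $1/2$ at zero and is at least $t\delta-\|a^*\|\|F\|$ for $t\geq0$. So it equals $1$ at some $t_k>0$, and $(t_k)$ is bounded. The functionals $w_k^*:=t_ku_k^*$ satisfy
\[
w_k^*\neq0,\qquad w_k^*\xrightarrow{w^*}0,\qquad\la w_k^*,v\ra=0,\qquad a^*+w_k^*\in S^*.
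\]
Choose $d_k$ with $\la w_k^*,d_k\ra=-3$. After passing to a subsequence, $|\la w_j^*,d_k\ra|\leq1$ for $j>k$. Choose $\delta_k\in(0,1/k)$ inductively so that $\delta_k\|d_k\|\leq1/k$ and $\delta_k|\la w_j^*,d_k\ra|\leq\delta_j$ for $j<k$. With $w_\infty^*:=0$ and $\delta_\infty:=0$, define
\[
g_j(x):=\la a^*+w_j^*,x\ra+\delta_j,\qquad g:=\inf_{j\in\N}g_j=\min_{j\in\N\cup\{\infty\}}g_j,\qquad\Om:=\{g\leq0\}.
\]
The two expressions for $g$ agree because $g_j\to g_\infty$ pointwise. The functions $g_j$ and $g$ have a common Lipschitz constant, $g(0)=0$, and $g(x+tv)=g(x)+t$.

We claim that $T=\max\{g,0\}$. The inequality $g(x+tq)\geq g(x)-t$ for $q\in F$ and $t\geq0$ gives $T\geq g$. If $t>g(x)>0$, choose $j\in\N$ with $g_j(x)<t$. Since $a^*+w_j^*\in S^*$, some $q\in F$ satisfies $g_j(x+tq)\leq0$. Thus $T(x)\leq t$, which proves the claim.

Fix $r>0$ and put $y_k:=\delta_kd_k+(r-g(\delta_kd_k))v$. Then $y_k\to rv$ and $T(y_k)=r$. At $y_k$ we have $g_k-g_\infty=-2\delta_k$, while $g_j-g_\infty\geq-\delta_k$ for all $j\neq k$. Hence $T=g_k$ near $y_k$, and
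\[
a^*+w_k^*\in\hd T(y_k)\subset\hN(y_k;\Om_r).
\]
It follows that $a^*\in\partial_{\geq}T(rv)$ and $2a^*\in N(rv;\Om_r)\cap S^*$.

Finally, let $x_k\to rv$, $\ve_k\to0$, and $x_k^*\in\hd_{\ve_k}T(x_k)$. Choose $j_k\in\N\cup\{\infty\}$ with $g(x_k)=g_{j_k}(x_k)$. For large $k$, the affine function $g_{j_k}$ touches $T$ from above at $x_k$, so $\|x_k^*-a^*-w_{j_k}^*\|\leq\ve_k$. The inequality $g_{j_k}(x_k)\leq g_\infty(x_k)$ gives $\delta_{j_k}\leq\|w^*_{j_k}\|\|x_k-rv\|\to0$. Thus $j_k\to\infty$ and $x_k^*\xrightarrow{w^*}a^*$. Therefore $\partial T(rv)\subset\{a^*\}$. \h

\begin{Remark}{\rm
In \cite[Theorem~5.4]{NC}, sequential weak$^*$ continuity of $\sigma_F$ is required only at the negatives of the elements of $N(\ox;\Om_r)\cap S^*$. If this set is nonempty, then $F$ is limited by Proposition~\ref{lim}, and that theorem is contained in Theorem~\ref{main}(i). If the set is empty, the requirement is vacuous and \eqref{nc} can fail.

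To see this, take $X=\ell_2$, $F=\B$, and $\Om=\{b_ke_k\;|\;k\in\N\}$, where $b_k:=1+1/k$. Then $T(0)=1$ and
\[
T(x)^2=\|x\|^2+\inf_k\big(b_k^2-2b_k\la e_k,x\ra\big).
\]
For each fixed $j$, the $j$th term can be omitted near the origin, so $T$ has the partial derivative $\la e_j,x\ra/T(x)$ there. Hence $\partial T(0)\subset\{0\}$. Since $T(e_k/k)=1$ and $\nabla T(e_k/k)=-e_k$, we get $\partial_{\geq}T(0)=\{0\}$. A nonzero $x^*\in N(0;\Om_1)$ would give $(x^*,-\lambda)\in K(0)$ for some $\lambda\geq\|x^*\|$, and then $x^*/\lambda\in\partial_{\geq}T(0)$ by Theorem~\ref{exact}. So $N(0;\Om_1)\cap S^*=\emptyset\neq\partial_{\geq}T(0)$.}
\end{Remark}

\begin{Example}[exceptional levels and separability]{\rm
Let $D\subset(0,\infty)$ be countable, $X=\R$, and $F=[-1,1]$. Let $\Om$ be the complement of a union of disjoint open intervals of lengths $2r$, $r\in D$. At the midpoint $\ox$ of such an interval, $\partial T(\ox)=\{-1,1\}$ and $N(\ox;\Om_r)=\{0\}$. Thus \eqref{full} fails at every level in $D$.

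Now let $X=\R\times\ell_2(\Gamma)$ with $\Gamma=(0,\infty)$, let $F=[-1,1]\times\{0\}$, and let $\Om=\{(\pm r,e_r)\;|\;r>0\}$. Near $\ox=(0,e_r)$ we have $T(a,e_r)=r-|a|$, and $T=\infty$ off this line. Hence $(1,0)\in\partial T(\ox)\setminus N(\ox;\Om_r)$. So without separability, \eqref{full} can fail at every level.}
\end{Example}

\begin{Example}[Lipschitz dependence on the state]{\rm
Let $\omega$ be any continuous increasing concave function on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. In $\R^2$, with $b^+:=\max\{b,0\}$, take
\[
F(a,b):=\Big\{\Big(0,\frac{-1}{1+\omega(\min\{|a|,b^+\})}\Big)\Big\},\qquad\Om:=\{b\leq-1\}.
\]
Then $\omega$ is a modulus of continuity of $F$, and
\[
T(a,b)=1+b+\int_0^{b^+}\omega(\min\{|a|,t\})\,dt\quad\text{for }b\geq-1.
\]
Thus $\Om_1=\{b\leq0\}$ and $N(0;\Om_1)\cap S^*(0)=\{(0,1)\}$. On the other hand, $T(a,b)\geq1+b+(b-|a|)\omega(|a|)$ for $b>|a|$. Hence $\R\times\{1\}\subset\hd T(0,b)$ for every $b>0$, and so $\R\times\{1\}\subset\partial_{\geq}T(0)$. Therefore \eqref{one} fails, although $T$ is continuous.}
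\end{Example}

\begin{Example}[local closedness]{\rm
Let $X=\R^2\times\ell_\infty$ and let $F=\{(0,-1)\}\times\B_{c_0}$, which is limited. Let $(a_n)$ list the nonzero rationals without repetition. Let $(\gamma_n)$ be a sequence in $\{1/k\;|\;k\in\N\}$ taking each value infinitely often. The target consists of $(0,-1,0)$ and the points
\[
p_n:=\big(a_n,\,|a_n|-1-\tfrac1n,\,\tfrac14e_n\big),\qquad q_n:=\big(\gamma_n,\,\gamma_n-1-\tfrac1n,\,(1+\gamma_n+\tfrac1n)e_n\big).
\]
These points are at least $1/4$ apart, so $\Om$ is closed. A point $(a',b',z')$ is reachable from $(a,b,z)$ exactly when $a'=a$, $z'-z\in c_0$, and $\|z'-z\|\leq b-b'$, and the time needed is $b-b'$. Hence $T(a,b,z)\geq1+b-|a|$, with equality at the origin and at the points $x_k:=(1/k,2/k,0)$. It follows that $(-1,1,0)\in\hd T(x_k)$, and so $(-1,1,0)\in\partial_{\geq}T(0)$.

The set $\Om_1$ lies in $C:=\{(a,b,z)\;|\;b\leq|a|,\ z\in c_0\}$. Near the origin it is dense in $C$, since there $p_n$ is reachable in time at most $1$ from every $(a_n,b,z)\in C$ with $b\leq|a_n|-1/n$. No point of $\Om_1$ has $b=|a|>0$. Indeed, infinitely many $q_n$ would be reachable from such a point, forcing $z_n\geq a>0$ infinitely often, contrary to $z\in c_0$. Consequently, every $x\in\Om_1$ near the origin satisfies $x+t(\pm1,\pm1,0)\in\cl\Om_1$ for all choices of signs and all small $t>0$. An $\ve$-normal to a set is also an $\ve$-normal to its closure, so the first two components of every element of $N(0;\Om_1)$ vanish. Thus $(-1,1,0)\notin N(0;\Om_1)$, and \eqref{one} fails.}
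\end{Example}

\end{document}
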